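# ON THE ORDINAL VALUES OF CONTINUOUS ZERO-SUM GAMES

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Sion's minimax theorem [14] concerns a function $f(\mu,\nu)$ on a product $M\times N$ of compact convex sets. If $f$ is quasi-concave and upper semi-continuous in $\mu$, and quasi-convex and lower semi-continuous in $\nu$, then

$$\sup_{\mu\in M}\,\inf_{\nu\in N} f(\mu,\nu)=\inf_{\nu\in N}\,\sup_{\mu\in M} f(\mu,\nu).$$

The theorem is purely ordinal. Its hypotheses involve only the level sets of $f$, and an increasing continuous change of the scale of payoffs changes the value in the same way.

G. Debreu [4], H. König [10] and others have obtained the same equality with topological conditions in place of convexity. For a general continuous $f$, however, the two sides differ. The customary remedy is to pass to mixed strategies, and the resulting value has been characterized by axioms (E. Vilkas [16], S. Tijs [15]). But it depends on the scale of payoffs. Can the ordinal value be extended to all continuous games, and if so, in how many ways?

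We ask four things of such an extension (see 2.4). It should not decrease when the game is made more favorable to the maximizer. It should change sign when the players change roles. It should add over games played side by side. And it should commute with increasing changes of scale. For games with finite strategy sets these requirements are contradictory (4.9). For continuous games on finite dimensional compact convex sets, our main result (4.6) is the following.

*There are countably many values with these four properties, and they correspond bijectively to the Morava $K$-theories. There is one for rational cohomology, and one for each prime $p$ and each height $h=1,2,\dots,\infty$.*

Each of these values comes from a minimax theorem valid for every continuous function (3.3), and all of them lie between $\sup\inf f$ and $\inf\sup f$. They differ already in the game in which one player names a point of the complex unit disc and the other tries to name a $p$-th root of it (3.5). The smallest of them is the supremum of what the maximizer can secure by means of Brouwer's theorem in the best of many simultaneous plays (4.7). In §5 we use these values to bound the gap $\inf\sup f-\sup\inf f$ of any continuous game by the persistent homology of its level sets, with best possible coefficients. Payoffs are jointly continuous throughout, so the semi-continuous case of [14] is not included.

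For ordinary homology, the construction in §3 is a form of Alexander duality. It is familiar from the game of Hex [7] and from C. Viterbo's minimax invariants [17], whose dependence on the coefficients is discussed by Q. Wei [18]. What is new is the converse: the four requirements, which mention no homology, admit these solutions and no others. Its proof has three steps.

1. A continuous form of a hat guessing strategy of Butler, Hajiaghayi, Kleinberg and Leighton [2] shows that a player may react continuously to the opponent's choice without changing the value.
2. An auxiliary game, used as in the comparison of combinatorial games [3], lets the player react with any fixed point of a continuous map. As in A. Dold's index theory [6], such reactions are governed by stable homotopy.
3. The nilpotence theorem of Devinatz, Hopkins and Smith [5], [9] then produces the Morava $K$-theory. This step is parallel to P. Balmer's description of homological residue fields [1].

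**2. Notions and definitions.**

2.1. A *game* is a continuous real function $f$ on $M\times N$, where $M$ and $N$ are non-empty compact convex sets of finite dimension. The maximizer chooses $\mu\in M$ and the minimizer $\nu\in N$. The two sides of the equation in §1 are written $\sup\inf f$ and $\inf\sup f$.

2.2. Let $f$ and $g$ be games on $M\times N$ and $M'\times N'$. We write $f\preceq g$ if there are continuous maps $\alpha:M\to M'$ and $\beta:N'\to N$ with

$$f(\mu,\beta(\nu'))\le g(\alpha(\mu),\nu')\qquad\text{for all }\mu\in M,\ \nu'\in N'.$$

This covers raising the payoff, relabelling the strategies, enlarging $M$ and shrinking $N$. The games are *equivalent* if $f\preceq g\preceq f$.

2.3. The game $f^*$ on $N\times M$ is $f^*(\nu,\mu)=-f(\mu,\nu)$. The games $f\oplus g$, $f\wedge g$ and $f\vee g$ on $(M\times M')\times(N\times N')$ are the sum, the minimum and the maximum of $f(\mu,\nu)$ and $g(\mu',\nu')$.

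2.4. An *ordinal value* assigns a real number $V(f)$ to every game so that:

- (V1) $V(f)\le V(g)$ if $f\preceq g$;
- (V2) $V(f^*)=-V(f)$;
- (V3) $V(f\oplus g)=V(f)+V(g)$;
- (V4) $V(\varphi\circ f)=\varphi(V(f))$ for every increasing homeomorphism $\varphi$ of the real line.

2.5. We put $I=[-1,1]$ and use the maximum norm on the *cubes* $I^n$, $n\ge1$. Every game is equivalent to a game on a product of two cubes, and equivalence is preserved by the operations in 2.3 and (V4). In proofs we therefore take $M=I^m$ and $N=I^n$. All polyhedra are compact.

2.6. A *fixed point rule* for the maximizer consists of a cube $D$ and continuous maps $\Phi:D\times N\to D$ and $\alpha:D\to M$. It *secures* $c$ if $f(\alpha(t),\nu)\ge c$ whenever $\Phi(t,\nu)=t$. Fixed point rules for the minimizer are defined symmetrically.

2.7. Let $K(0)$ be rational cohomology and $K(p,\infty)$ cohomology modulo the prime $p$. For $1\le h<\infty$, let $K(p,h)$ be the Morava $K$-theory of height $h$. Its coefficient ring is $\mathbb F_p[v,v^{-1}]$, with $v$ of degree $-2(p^h-1)$. We denote the set of all these theories by $\mathcal K$. The following published facts are used; see [13] for an exposition.

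- (K1) Each $K\in\mathcal K$ is a multiplicative cohomology theory whose coefficients form a graded field. On finite complexes it is dual to the corresponding homology theory and has a Künneth isomorphism. In particular, the cross product of non-zero classes is non-zero.
- (K2) (Nilpotence theorem [9, Theorem 3].) Fix $p$. If a stable map of finite complexes induces zero in $K(0)$ and in $K(p,h)$ for all $1\le h\le\infty$, then one of its smash powers is zero after localization at $p$.
- (K3) (S. Mitchell [11], D. Ravenel [12].) For every $p$ and $1\le h<\infty$ there is a finite complex whose reduced $K(p,j)$-cohomology vanishes for $1\le j\le h$ and does not vanish for $h<j\le\infty$.

2.8. For a polyhedron $A\subset M\times N$, let $\partial A=A\cap(M\times\partial N)$. Projection gives a based map

$$\pi_A:A/\partial A\longrightarrow N/\partial N=S^n .$$

For $K\in\mathcal K$, let $u_A\in K^n(A,\partial A)$ be the pull-back of the standard generator. We say that $A$ *$K$-spans* $N$ if $u_A\ne0$. Symmetrically, a polyhedron $B$ $K$-spans $M$ if the corresponding class $u_B\in K^m(B,\partial B)$ is non-zero, where now $\partial B=B\cap(\partial M\times N)$.

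A polyhedron that contains a spanning one also spans. By (K1), $A\times A'$ spans $N\times N'$ if and only if $A$ spans $N$ and $A'$ spans $N'$. The set $\{\mu\}\times N$ always spans $N$, so spanning polyhedra generalize the strategies of the maximizer.

2.9. We set

$$v_K(f)=\sup\{\min\nolimits_A f:\ A\ \ K\text{-spans } N\}.$$

**3. Minimax theorems for continuous functions.** Here we show that the $v_K$ are distinct ordinal values. In 3.1–3.4, $K\in\mathcal K$ is fixed and is dropped from the word "span".

3.1. LEMMA. *Let $A\subset M\times N$ span $N$, let $B\subset M'\times N'$ span $M'$, and let $\alpha:M\to M'$ and $\beta:N'\to N$ be continuous. Then there are $(\mu,\nu)\in A$ and $(\mu',\nu')\in B$ with $\nu=\beta(\nu')$ and $\mu'=\alpha(\mu)$.*

*Proof.* Let $Z=A\times B$ and $\partial Z=(\partial A\times B)\cup(A\times\partial B)$. For $0\le s\le1$ define

$$\Psi_s=(\nu-s\beta(\nu'),\ \mu'-s\alpha(\mu)):\ Z\longrightarrow E=\mathbb R^n\times\mathbb R^{m'}.$$

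For $s<1$ the points $s\beta(\nu')$ and $s\alpha(\mu)$ are interior to their cubes, so $\Psi_s$ has no zero on $\partial Z$. If the lemma fails, $\Psi_1$ has no zero at all. Then $\Psi_0$ and $\Psi_1$ are homotopic maps $(Z,\partial Z)\to(E,E-\{0\})$, and $\Psi_1$ induces zero. But $\Psi_0$ pulls the generator back to $u_A\times u_B$, which is non-zero by (K1).

3.2. LEMMA. *If $M\times N$ is the union of two polyhedra $A$ and $B$, then $A$ spans $N$ or $B$ spans $M$.*

*Proof.* Write $Q=M\times N$. Let $u\in K^n(Q,M\times\partial N)$ and $u'\in K^m(Q,\partial M\times N)$ be the generators. Their product generates $K^{m+n}(Q,\partial Q)$.

If $u_A=0$, then excision and the exact sequence of a triple show that $u$ comes from $K^n(Q,A\cup(M\times\partial N))$. If $u_B=0$, then $u'$ comes from $K^m(Q,B\cup(\partial M\times N))$. If both happen, the product comes from $K^{m+n}(Q,Q)=0$, which is absurd.

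3.3. THEOREM. *For every continuous $f$ on a product of cubes $M\times N$,*

$$\sup_{A\ \mathrm{spans}\ N}\ \min_A f\;=\;\inf_{B\ \mathrm{spans}\ M}\ \max_B f .$$

*Proof.* By 3.1, with $\alpha$ and $\beta$ the identity maps, every such $A$ meets every such $B$. Hence the left side is at most the right side.

Given $c$ and $\varepsilon>0$, triangulate $M\times N$ so that $f$ varies by less than $\varepsilon$ on each simplex. Let $A$ and $B$ be the unions of the simplices that meet $\{f\ge c\}$ and $\{f\le c\}$ respectively. By 3.2, the left side is at least $c-\varepsilon$ or the right side is at most $c+\varepsilon$. Thus no $c$ lies strictly between the two sides.

3.4. COROLLARY. *$v_K$ is an ordinal value.*

*Proof.* The right side in 3.3 is $-v_K(f^*)$, which gives (V2). Property (V4) is clear from 2.9.

Let $f\preceq g$ by way of $\alpha$ and $\beta$. For $A$ and $B$ as in 3.1, the points found there give

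$$\min\nolimits_A f\le f(\mu,\beta(\nu'))\le g(\alpha(\mu),\nu')\le\max\nolimits_B g .$$

With 3.3 this yields (V1). In particular $v_K$ agrees on equivalent games, so by 2.5 it is defined for all games.

Products of spanning polyhedra span, so $v_K(f\oplus g)\ge v_K(f)+v_K(g)$. The same inequality for $f^*$ and $g^*$ gives the reverse one.

3.5. EXAMPLE. Let $M=N$ be the closed unit disc in $\mathbb C$, identified with a square by a homeomorphism. For a prime $p$, let

$$f_p(\mu,\nu)=-|\mu^p-\nu|,$$

with the usual modulus. Then $\sup\inf f_p=-1$ and $\inf\sup f_p=0$. We claim that

$$v_K(f_p)=-1\ \text{ if } K=K(p,h)\text{ for some }h,\qquad v_K(f_p)=0\ \text{ otherwise.}$$

The graph $\nu=\mu^p$ is a disc that projects onto $N$ with degree $p$. If $p$ is invertible in the coefficients of $K$, every polyhedron containing this graph spans $N$, and $v_K(f_p)=0$.

On the set $B=\{(r\zeta,-\zeta^p):|\zeta|=1,\ 0\le r\le1\}$ we have $f_p\le-1$. This set is the mapping cylinder of a map of degree $p$ from the circle $\partial B$ to a circle. In characteristic $p$ the restriction $K^1(B)\to K^1(\partial B)$ is therefore zero. So the generator of $K^1(\partial B)$ has non-zero coboundary $u_B$. Every polyhedron containing $B$ then spans $M$, and $v_K(f_p)=-1$ by 3.3.

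3.6. THEOREM. *The ordinal values $v_K$, $K\in\mathcal K$, are pairwise distinct.*

*Proof.* By 3.5 it suffices to distinguish $K=K(p,h)$ from $K'=K(p,h')$ when $h<h'\le\infty$. Take $X$ as in (K3), and let $e:X^\vee\wedge X\to S^0$ be the evaluation map of Spanier–Whitehead duality. It induces zero in $K$, by the Künneth formula. It does not induce zero in $K'$, since the identity of $X$ factors through $1_X\wedge e$.

Represent $e$ by a piecewise linear map $g:Y\to\partial N$, where $Y$ is a polyhedron and $N$ a cube of large dimension. Embed the cone $CY$ as a polyhedron in a cube $M$. Extend $g$ conically to $CY\to N$, sending the vertex to $0$, and let $A\subset M\times N$ be the graph of the extension. Then $(A,\partial A)\cong(CY,Y)$, and $\pi_A$ is the suspension of $g$. So $A$ spans $N$ for $K'$ but not for $K$.

Some polyhedral neighborhood $A_1$ of $A$ has the property that $(A_1,\partial A_1)$ retracts by deformation onto $(A,\partial A)$. It too fails to $K$-span $N$. For $f=-\operatorname{dist}(\cdot,A)$ we therefore have $v_K(f)<0=v_{K'}(f)$.

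**4. Determination of all ordinal values.** We now prove that there are no others (4.6). Throughout this section $V$ is an arbitrary ordinal value.

4.1. LEMMA. *We have $\sup\inf f\le V(f)\le\inf\sup f$, and* (V4) *holds for every continuous non-decreasing $\varphi$. Moreover*

$$V(f\wedge g)=\min(V(f),V(g)),\qquad V(f\vee g)=\max(V(f),V(g)).$$

*Proof.* By (V4), the value of a constant game $c$ is fixed by every increasing homeomorphism that fixes $c$. So it equals $c$. Comparing $f$ with constant games on one-point sets gives the two bounds.

By (V1) and (V4), $|V(f)-V(g)|\le\max|f-g|$ for games on the same sets. Approximating $\varphi(t)$ by $\varphi(t)+\varepsilon t$ now extends (V4).

Let $c=\min(V(f),V(g))$. Since $f\wedge g\preceq f$ and $f\wedge g\preceq g$, we have $V(f\wedge g)\le c$. For $\varphi(t)=\min(t-c,0)$,

$$\varphi\circ(f\wedge g)\ \ge\ (\varphi\circ f)\oplus(\varphi\circ g),$$

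and the game on the right has value $0$. Hence $V(f\wedge g)\ge c$. The formula for $f\vee g$ follows by (V2).

The next lemma describes two teams whose members each wear a number. Every member sees only the numbers of the other team, and uses a continuous function of them to guess his own. At least one guess is nearly right.

4.2. LEMMA. *For every $\delta>0$ there are integers $a,b\ge1$ and continuous maps $\alpha:I^a\to I^b$ and $\beta:I^b\to I^a$ such that, for all $x\in I^a$ and $y\in I^b$,*

$$\min_i|x_i-\beta_i(y)|<\delta\qquad\text{or}\qquad\min_j|y_j-\alpha_j(x)|<\delta .$$

*Proof.* Choose $s_1,\dots,s_q\in I$ so that every point of $I$ is within $\delta/4$ of one of them, and put $a=q^2$. Call a $q$-tuple $x^1,\dots,x^q\in I^a$ *separated* if its mutual distances are at least $\delta/4$. The separated tuples form a compact set. Hence there are finitely many continuous functions $\alpha_1,\dots,\alpha_b:I^a\to I$ such that, for every separated tuple, some $j$ satisfies

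$$|\alpha_j(x^l)-s_l|<\delta/4\qquad(l=1,\dots,q).$$

Let $\psi:[0,\infty)\to[0,1]$ be continuous, equal to $0$ on $[0,\delta/2]$ and to $1$ on $[\delta,\infty)$. Put

$$w_0(x,y)=\prod_j\psi(|y_j-\alpha_j(x)|).$$

For fixed $y$, the set $\{x:w_0(x,y)>0\}$ contains no separated tuple. Indeed, with $j$ as above and $s_l$ within $\delta/4$ of $y_j$, we would get $w_0(x^l,y)=0$. This set can therefore be partitioned into fewer than $q$ *pieces* of diameter at most $\delta/2$.

Index the coordinates of $I^a$ by pairs $(r,l)$ with $1\le r,l\le q$. For $r=1,\dots,q$ in turn, define

$$m_{rl}(y,\theta)=\sup\{x_{rl}:w_{r-1}(x,y)>\theta\},\qquad \beta_{rl}(y)=q\int_{(l-1)/q}^{l/q}m_{rl}(y,\theta)\,d\theta,$$

$$w_r(x,y)=w_{r-1}(x,y)\prod_{l}\psi(|x_{rl}-\beta_{rl}(y)|),$$

where the supremum of the empty set is $-1$. The function $m_{rl}$ has values in $I$ and is non-increasing in $\theta$. If $w_{r-1}(\cdot,y)$ and $w_{r-1}(\cdot,y')$ differ by at most $\varepsilon$, then

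$$m_{rl}(y,\theta+\varepsilon)\le m_{rl}(y',\theta)\le m_{rl}(y,\theta-\varepsilon),$$

so $|\beta_{rl}(y)-\beta_{rl}(y')|\le2q\varepsilon$. By induction all $\beta_{rl}$ and $w_r$ are continuous.

Suppose the conclusion fails at $(\bar x,y)$. Then $w_r(\bar x,y)=1$ for all $r$. We show that for each $r=1,\dots,q$ there is a piece on which $w_r(\cdot,y)$ vanishes identically but $w_{r-1}(\cdot,y)$ does not. These $q$ pieces would be distinct, a contradiction.

The suprema of $w_{r-1}(\cdot,y)$ over the pieces are fewer than $q$ numbers. So one of the open intervals $J=((l-1)/q,\,l/q)$ contains none of them. For all $\theta\in J$, the set $\{x:w_{r-1}(x,y)>\theta\}$ then meets the same pieces, among them the one containing $\bar x$. Of these pieces let $P$ be one with the largest $S=\sup_{x\in P}x_{rl}$.

The coordinate $x_{rl}$ lies in $[S-\delta/2,S]$ throughout $P$. So does $m_{rl}(y,\theta)$ for $\theta\in J$, and hence so does $\beta_{rl}(y)$. Therefore $w_r(\cdot,y)=0$ on $P$, as required.

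4.3. LEMMA. *If a fixed point rule secures $c$ for the maximizer, then $V(f)\ge c$. If one secures $c$ for the minimizer, then $V(f)\le c$.*

*Proof.* We first show that the game $\gamma(x,z)=|x-z|$ on $I\times I$ has value $0$. Otherwise choose $0<\delta<V(\gamma)$, and a continuous non-decreasing $\varphi$ with values in $[0,1]$ such that $\varphi(\delta)=0$ and $\varphi(V(\gamma))=1$. Let $\gamma_a=\gamma\wedge\dots\wedge\gamma$, with $a$ factors. By 4.1, $V(\varphi\circ\gamma_a)=1$ for every $a$. The maps of 4.2 satisfy

$$\varphi(\gamma_a(x,\beta(y)))\le1-\varphi(\gamma_b(y,\alpha(x))),$$

since one of the two terms in $\varphi$ vanishes. Thus $\varphi\circ\gamma_a\preceq1+(\varphi\circ\gamma_b)^*$, and taking values gives $1\le0$. So $V(\gamma)=0$. By (V2) and 4.1, the game $g_D(s,t)=-|s-t|$ on $D\times D$ has value $0$ for every cube $D$.

Next suppose that $\sigma:N\to M$ is continuous and $f(\sigma(\nu),\nu)\ge c$ for all $\nu$. Given $\varepsilon>0$, compactness provides $L>0$ with

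$$c-\varepsilon-L|s-\nu|\le f(\sigma(s),\nu)\qquad(s,\nu\in N).$$

Thus $c-\varepsilon+Lg_N\preceq f$. Letting $\varepsilon\to0$, we get $V(f)\ge c$.

Finally let $(D,\Phi,\alpha)$ secure $c$. Given $\varepsilon>0$, there is $L>0$ with

$$f(\alpha(t),\nu)+L|\Phi(t,\nu)-t|\ge c-\varepsilon\qquad(t\in D,\ \nu\in N).$$

So in the game $f\oplus Lg_D^*$, the continuous reply $(\nu,t)\mapsto(\alpha(t),\Phi(t,\nu))$ always obtains at least $c-\varepsilon$. By the preceding paragraph and (V3), $V(f)\ge c-\varepsilon$. The statement for the minimizer follows by (V2).

4.4. LEMMA. *Suppose that the polyhedron $A\subset M\times N$ $K$-spans $N$ for no $K\in\mathcal K$. Then, for some $k$, the minimizer has a fixed point rule on $M^k\times N^k$ under which at least one of the pairs $(\mu_i,\nu_i)$ always lies outside $A$.*

*Proof.* The stable map $\pi_A$ is rationally zero. Since stable maps between finite complexes form a finitely generated group, it has finite order. The same integer annihilates all its smash powers. Applying (K2) at the finitely many primes dividing this integer, we find $k$ such that $\pi_A^{\wedge k}=\pi_{A^k}$ is stably zero. We rename $A^k,M^k,N^k$ as $A,M,N$. It remains to find a rule that avoids $A$.

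Let $D=N\times I^r$ and $A'=A\times I^r\subset M\times D$. Choose $r$ so large that $s=\dim D$ satisfies $m+s\le2s-4$. Then $\dim A'\le 2s-4$. By Freudenthal's theorem, homotopy classes of maps from $A'$, or from $\partial A'$, to $\partial D=S^{s-1}$ are the same as stable classes.

In stable cohomotopy, the coboundary of the projection $\partial A'\to\partial D$ is, up to sign, $\pi_{A'}=\Sigma^r\pi_A=0$. By exactness and homotopy extension, this projection extends to a map $A'\to\partial D$. Combine that map with the projection $M\times\partial D\to\partial D$, and extend the result to a continuous $\rho:M\times D\to D$. Thus $\rho\ne0$ on $A'$, and $\rho(\mu,t)=t$ for $t\in\partial D$.

Let $\Phi(t,\mu)$ be the point $t-\rho(\mu,t)$ with each coordinate truncated to $I$. For $t\in\partial D$ we have $\Phi(t,\mu)=0\ne t$. For interior $t$, the equation $\Phi(t,\mu)=t$ forces $\rho(\mu,t)=0$, and so $(\mu,t)\notin A'$. The rule consists of $\Phi$ and the projection $D\to N$.

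4.5. LEMMA. *There is a compact topology on $\mathcal K$ in which, for every polyhedron $A\subset M\times N$, the set $T(A)=\{K:A\ K\text{-spans }N\}$ is open and closed.*

*Proof.* For each $p$, regard the $K(p,h)$ as a sequence converging to $K(p,\infty)$. Let $\mathcal K$ be the one-point compactification, by $K(0)$, of the disjoint union of these convergent sequences.

For a finite complex $X$, let $d_K(X)$ be the dimension of its reduced $K$-cohomology over the coefficients. If $2p^h-1>\dim X$, the Atiyah–Hirzebruch spectral sequence for $K(p,h)$ has no room for a differential, and $d_{K(p,h)}(X)=d_{K(p,\infty)}(X)$. The latter equals $d_{K(0)}(X)$ for all but finitely many $p$. So $d_K(X)$ is locally constant on $\mathcal K$.

If $C$ is the mapping cone of $\pi_A$, the rank of the map induced by $\pi_A$ is $\frac12\bigl(d_K(A/\partial A)+1-d_K(C)\bigr)$. This is locally constant too.

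4.6. THEOREM. *The ordinal values of continuous games on finite dimensional compact convex sets are precisely the $v_K$, $K\in\mathcal K$, and each arises from exactly one $K$.*

*Proof.* In view of 3.4 and 3.6, we need only find $K$ with $V=v_K$. Let $\mathcal W$ be the family of all polyhedra, in all products $M\times N$ of cubes, that contain $\{f\ge0\}$ for some game $f$ on $M\times N$ with $V(f)=0$. By 4.1, $\mathcal W$ is closed under products.

We claim that $T(A)$ is non-empty for $A\in\mathcal W$. If not, take the rule of 4.4. At each of its fixed points $\min_i f(\mu_i,\nu_i)<0$. The fixed points form a compact set, so the rule secures for the minimizer a negative number in the game $f\wedge\dots\wedge f$. This game has value $0$ by 4.1, contrary to 4.3.

Since $T(A\times A')=T(A)\cap T(A')$, the closed sets $T(A)$, $A\in\mathcal W$, have the finite intersection property. By 4.5 they have a common point $K$.

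For any game $f$, the set $\{f\ge V(f)\}$ has arbitrarily small polyhedral neighborhoods. They belong to $\mathcal W$, and so they $K$-span $N$. Hence $v_K(f)\ge V(f)$. The same inequality for $f^*$ gives $v_K(f)\le V(f)$.

4.7. COROLLARY. *For every game $f$, the number $\min_K v_K(f)$ is the supremum of those $c$ which, for some $k$, the maximizer can secure by a fixed point rule in the game $\max_{i\le k}f(\mu_i,\nu_i)$.*

*Proof.* By 4.5, the two formulas in 3.3 show that $K\mapsto v_K(f)$ is both lower and upper semi-continuous. So the minimum is attained. By 4.1 and 4.3, every $c$ that can be secured is at most every $v_K(f)$.

Conversely, let $c<\min_Kv_K(f)$. Choose a polyhedron $B\supset\{f\le c\}$ on which $f<\min_Kv_K(f)$. By 3.3 it $K$-spans $M$ for no $K$. Now apply 4.4 with the players interchanged.

4.8. REMARK. If $N$ is an interval, all ordinal values of $f$ coincide. Indeed $A$ spans $N$ if a path in $A$ joins the two ends of $M\times N$. Otherwise the projection $\partial A\to\partial N$ extends over $A$, and $u_A=0$. The common value is thus the supremum of $\min f$ along such paths. In general, 3.5 and 4.6 show that $v_{K(0)}$ is the only ordinal value that gives every root game $f_p$ the value $0$.

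4.9. REMARK. No axiom in 2.4 follows from the other three.

- The payoff at the pair of centroids fails only (V1).
- $\sup\inf f$ fails only (V2).
- The median of $v_{K(0)}$, $v_{K(2,\infty)}$ and $v_{K(3,\infty)}$ fails only (V3), as $f_2\oplus f_3$ shows.
- The value in mixed strategies fails only (V4).

Nor can finite strategy sets be admitted. The game $\mu\nu$ on $\{-1,1\}^2$ is equivalent to its dual, so its value would be $0$. This contradicts (V4) for a $\varphi$ that fixes $\pm1$ and moves $0$.

4.10. REMARK. Theorem 4.6 also holds for jointly continuous games on compact convex subsets of locally convex Hausdorff spaces. For such an $f$ and $\varepsilon>0$, Schauder projections give a restriction $f_\varepsilon$ of $f$ to a product of polytopes with $f_\varepsilon\preceq f+\varepsilon$ and $f\preceq f_\varepsilon+\varepsilon$. So an ordinal value must satisfy $V(f)=\lim V(f_\varepsilon)$.

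Conversely, $f\preceq g$ implies $f_\varepsilon\preceq g_{\varepsilon'}+\varepsilon+\varepsilon'$ for any finite dimensional games approximating $f$ and $g$ in this sense. Hence $\lim v_K(f_\varepsilon)$ exists, does not depend on the approximations, and satisfies (V1). The other axioms pass to the limit, because $f_\varepsilon^*$, $f_\varepsilon\oplus g_\varepsilon$ and $\varphi\circ f_\varepsilon$ approximate $f^*$, $f\oplus g$ and $\varphi\circ f$.

**5. Minimax theorems with an error term.** An ordinal value divides the minimax equality into two statements, each concerning one player. Suppose that the game $f$ is quasi-concave in $\mu$ and that $c<\inf\sup f$. A partition of unity gives a continuous $\sigma:N\to M$ with $f(\sigma(\nu),\nu)>c$. By 4.3, every ordinal value of $f$ equals $\inf\sup f$. If $f$ is quasi-convex in $\nu$, every ordinal value equals $\sup\inf f$. Together these give the continuous case of [14].

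Each half has a quantitative form that needs no convexity. Its proof is a filtered version of the method of acyclic carriers, in the spirit of the approximate nerve theorem of D. Govc and P. Skraba [8].

Let $F$ be $\mathbb Q$ or $\mathbb F_p$, and let $v_F$ be the value given by ordinary cohomology over $F$. Let $a_k\ge0$ be numbers such that, for all $\nu$ and $c$, the inclusion

$$\{\mu:f(\mu,\nu)>c\}\subset\{\mu:f(\mu,\nu)>c-a_k\}$$

induces zero in reduced singular homology of degree $k$ over $F$. In the language of persistence, $a_k$ bounds the lengths of the bars of degree $k$. Let $b_k$ be such numbers for $f^*$.

5.1. THEOREM. *Let $f$ be a game, and let $d=\min(\dim M,\dim N)$. Then*

$$\inf\sup f-\sum_{k<d}a_k\ \le\ v_F(f)\ \le\ \sup\inf f+\sum_{k<d}b_k .$$

*In particular,*

$$\inf\sup f-\sup\inf f\le\sum_{k=0}^{d-1}(a_k+b_k).$$

*Proof.* The case $d=0$ is trivial, so we identify $M$ and $N$ with $I^m$ and $I^n$ by homeomorphisms. By symmetry it suffices to prove the first inequality. Relatively open subsets of $M$ have no homology in degrees $k\ge m$, so we may take $a_k=0$ for those $k$.

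Let $c_0<\inf\sup f$, let $\varepsilon>0$, and put $c_{k+1}=c_k-a_k-2\varepsilon$. Triangulate $N$, with ordered vertices, so that every $f(\mu,\cdot)$ varies by less than $\varepsilon$ on each simplex. We construct a chain map $\chi$ from the simplicial chains of $N$ to the singular chains of $M$ such that, for each $k$-simplex $\sigma$, the chain $\chi(\sigma)$ lies in

$$\{\mu:f(\mu,\nu)>c_k\text{ for all }\nu\in\sigma\}.$$

To a vertex $\nu$ assign a point $\mu$ with $f(\mu,\nu)>c_0$. For a $(k+1)$-simplex $\sigma$, fix $\bar\nu\in\sigma$. The reduced cycle $\chi(\partial\sigma)$ lies in $\{f(\cdot,\bar\nu)>c_k-\varepsilon\}$. So it bounds a chain in $\{f(\cdot,\bar\nu)>c_k-\varepsilon-a_k\}$, which we take as $\chi(\sigma)$.

The Alexander–Whitney formula

$$[\nu_0,\dots,\nu_k]\longmapsto\sum_{j=0}^k\chi([\nu_0,\dots,\nu_j])\times[\nu_j,\dots,\nu_k]$$

defines a chain map into $M\times N$. It takes the fundamental cycle $[N]$ of $(N,\partial N)$ to a cycle $z$ of $(M\times N,M\times\partial N)$ that lies in $\{f>c_n-\varepsilon\}$. Since $M$ is contractible, $\chi$ is chain homotopic to the augmentation placed at a point $\mu_0$. So $z$ is homologous to $\mu_0\times[N]$.

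Every polyhedron containing the support of $z$ therefore spans $N$, and $v_F(f)\ge c_n-\varepsilon$. Let $\varepsilon\to0$ and $c_0\to\inf\sup f$.

5.2. REMARK. No coefficient in 5.1 can be lowered, and the contributions of different degrees do add. Given $a_0,\dots,a_{n-1}\ge0$, put $s_j=a_{j-1}+\dots+a_{n-1}$ and $s_{n+1}=0$. For $L>0$ consider on $I^n\times I^n$ the game

$$f(\mu,\nu)=\min\Bigl(\max_j s_j|\mu_j|,\ \ s_1+L\langle\mu,\nu\rangle\Bigr).$$

It is quasi-convex in $\nu$, so we may take all $b_k=0$. Also $\inf\sup f=s_1=\sum a_k$, while $\sup\inf f\le s_1^2/L$, which tends to $0$ as $L\to\infty$. It remains to check that the given $a_k$ are admissible.

By symmetry assume that all $\nu_j\ge0$. The set $U_c=\{\mu:f(\mu,\nu)>c\}$ is convex for $c<0$ and empty for $c\ge s_1$. For $0\le c<s_1$, let $J=\{j:s_j>c\}$. Then $U_c$ is the union of the relatively open convex sets

$$\{\mu:\ \pm s_j\mu_j>c,\ \ s_1+L\langle\mu,\nu\rangle>c\},\qquad j\in J .$$

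For a subfamily containing no opposite pair, having a common point depends only on the set of indices taken with the minus sign. The permitted sets of indices form a non-empty family closed under taking subsets. The nerve thus consists of those points on the boundary of the cross-polytope in $\mathbb R^J$ whose set of negative coordinates is permitted.

Either this is the whole sphere, or it contracts along normalized segments to the point with equal positive coordinates. Hence $\widetilde H_k(U_c)\ne0$ only if $|J|=k+1$, that is, only if $s_{k+2}\le c<s_{k+1}$. This interval has length $a_k$, so $\widetilde H_k(U_c)$ and $\widetilde H_k(U_{c-a_k})$ are never both non-zero.
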